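# Fewer Instruments than Regressors in Nonlinear Errors-in-Variables Models: One Binary Instrument Can Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear instrumental variable estimation requires at least as many instruments as there are mismeasured regressors. Existing instrumental methods that exactly identify a nonparametric regression on continuous regressors require much more: either an additive first stage with full support, or a completeness condition.

This paper shows that one binary instrument can identify a nonparametric regression on any number of regressors measured with classical errors of unknown distribution. No first-stage equation is imposed. The true regressors must be bounded below, with a regular density at the corner of their support. The regression function and the conditional probability of the instrument must be smooth near that corner, must leave their corner values at a linear rate, and must not return to them. Smooth functions with positive partial derivatives qualify. For index first stages, we give the condition that replaces the usual rank condition and show that it is sharp. When the corner is known, the density is bounded away from zero on a cube at that corner and the errors are ordinary smooth, a minimum distance estimator converges uniformly on the cube at a polynomial rate. This rate approaches root n as smoothness increases.

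## 1 Introduction

Suppose that a vector $x^*$ of $d$ regressors is observed only through $x=x^*+\Delta x$. In the linear model
$$y=\theta_0+\theta'x^*+\Delta y, \tag{1}$$
each value of an instrument $w$ supplies one moment condition, so the instrument must take at least $d+1$ values. One would therefore expect the model
$$y=g(x^*)+\Delta y, \tag{2}$$
with $g$ an unknown function of $d$ variables, to call for $d$ continuously distributed instruments.

The literature has developed in line with this expectation. Amemiya (1985) observed that the usual instrumental variable estimator fails in Model (2). Hausman, Ichimura, Newey, and Powell (1991) solved the polynomial case, and Newey (2001) gave a consistent estimator on the premise that the model is identified. Schennach (2007), whose working paper version is our starting point, proved nonparametric identification when $x^*$ is a function of $w$ plus an independent disturbance and that function has full support (see also Zinde-Walsh (2014)). Hu and Schennach (2008) replaced the additive first stage by injectivity conditions, which a finitely supported instrument cannot meet when $x^*$ is continuous. Hu (2025) studies multivariate systems in which no single measurement is injective. Discrete instruments are known to identify regressions on discrete regressors (Mahajan (2006), Hu (2008)), to detect measurement error (Wilhelm (2019)), and to remove the leading bias when the error is small (Evdokimov and Zeleneev (2024)).

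A separate line of work dispenses with instruments by requiring $\Delta y$ to be fully independent of $x^*$ (Reiersøl (1950), Schennach and Hu (2013), Gassiat, Le Corff, and Lehéricy (2022)). That requirement excludes binary and heteroskedastic outcomes.

We show that the order condition is not needed for nonparametric identification, even when $\Delta y$ is only mean independent.

- Theorem 1 identifies $g$, the distribution of $x^*$ and the distribution of $\Delta x$ from one binary instrument, for every $d$. It requires a regular corner in the support of $x^*$ and a weak form of monotonicity. Theorem 2 removes the monotonicity when $g$ is analytic, the corner is known and the partial derivatives there are nonzero.
- Theorem 3 shows that our relevance condition is sharp for index first stages, and that the corner cannot simply be omitted.
- Theorem 4 returns to the additive first stage. One full-support instrument that shifts a single regressor identifies $g$, provided that the first-stage disturbance has a bounded, smooth and strictly convex hull, the errors are symmetric, and $g$ satisfies a separation condition.
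- Theorem 5 gives a polynomial convergence rate in the setting of Theorem 1, for a known corner, a positive density and ordinary smooth errors.

These gains have a cost. We assume that $\Delta x$ is independent of $(x^*,w)$, whereas Schennach (2007) needs only a conditional mean restriction. Neither set of assumptions contains the other.

Like Schennach (2007), we start from functional equations in Fourier transforms. We eliminate the error distribution by cross-multiplication, a device used in blind channel identification (Xu, Liu, Tong, and Kailath (1995)) and by Gassiat, Le Corff, and Lehéricy (2022). Cho, Luo, and Xiao (2024) combine it with a support boundary in a problem on order statistics. The step that we believe to be new is Lemma 5. It turns the nonlinear exclusion restriction into a linear Volterra equation for the signed measure that relates two candidate models.

## 2 Review of Convolution on an Orthant

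Let $O=[0,\infty)^d$ and $|x|=\sum_j|x_j|$. For a signed or vector-valued measure $\mu$, let $|\mu|$ be its total variation, $\|\mu\|$ the mass of $|\mu|$, and $\hat\mu(\zeta)=\int e^{i\zeta'x}d\mu$. The unit mass at $h$ is $\delta_h$, and $\psi\mu$ is the measure with density $\psi$ with respect to $\mu$. Constants $C$ may change from line to line.

Fix a cube $Q=[0,\ell)^d$. For measures on $O$, the restriction of $\mu*\sigma$ to $Q$ depends only on the restrictions of $\mu$ and $\sigma$ to $Q$. Finite measures on $Q$ thus form a commutative Banach algebra with unit $\delta_0$, under any of the equivalent norms $\int e^{-\lambda|x|}d|\mu|$, $\lambda\ge0$. Norms $\|\cdot\|_{C^k}$ refer to the closure of $Q$.

For $\alpha\in(0,\infty)^d$, let $J_\alpha(x)=\prod_j x_j^{\alpha_j-1}/\Gamma(\alpha_j)$ on $O$. A factor with $\alpha_j=0$ is read as a unit mass at $x_j=0$. Then $J_\alpha*J_\beta=J_{\alpha+\beta}$, and $\partial^NJ_N=\delta_0$ for integer vectors $N$. The next two lemmas adapt Abel's inversion formula and the Neumann series. They are proved in the Appendix.

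**Lemma 1** *There is an integer $k\ge1$, equal to $d$ when $\alpha=(1,\dots,1)$, with the following property. For each $f\in C^k$ there is a unique measure $\mu[f]$ on $Q$ such that $J_\alpha*\mu[f]=J_\alpha f$ on $Q$. The map $f\mapsto\mu[f]$ is linear, $\mu[1]=\delta_0$, and*
$$|\mu[f]|(sQ)\le C\|f(s\,\cdot)\|_{C^k}\qquad(0<s\le1). \tag{3}$$

**Lemma 2** *Let $F$ be a finite measure on $O$ with density $J_\alpha f$ on $Q$, where $f\in C^{k+1}$ and $f(0)>0$.*

*(i) $\mu[f]$ has a convolution inverse on $Q$.*

*(ii) Let $\sigma$ be a finite measure on $O$. Let $U=Q$, or let $U=\{x\in O:|x|<r+\ell\}$ with $\sigma$ concentrated on $\{|x|\ge r\}$. If $F*\sigma=0$ on $U$, then $\sigma=0$ on $U$.*

*(iii) For $\psi\in C^{k+1}$, the measure $K[\psi]=\mu[\psi f]*\mu[f]^{-1}$ satisfies $\psi F=F*K[\psi]$ on $Q$, and for all $r>0$,*
$$\big|K[\psi]-\psi(0)\delta_0\big|(\{|x|<r\})\le C\big(r|\nabla\psi(0)|+r^2\|\psi\|_{C^{k+1}}\big). \tag{4}$$

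## 3 Identification

### 3.1 The model

Let $y$ be an integrable scalar, let $x\in\mathbb R^d$, and let $w$ be a bounded random vector. The leading case is a single binary $w$. The model is
$$\begin{aligned}y&=g(x^*)+\Delta y, &\quad& E[\Delta y\mid x^*,w,\Delta x]=0,\\ x&=x^*+\Delta x, && \Delta x\text{ independent of }(x^*,w),\quad E[\Delta x]=0.\end{aligned} \tag{5}$$
Only $(y,x,w)$ is observed. The components of $\Delta x$ may be dependent, and its characteristic function $\phi$ may have zeros. Let $F$ be the distribution of $x^*$ and let $p(x^*)=E[w\mid x^*]$.

A *structure* is a joint distribution satisfying (5). Two structures are *equivalent* if they imply the same distribution of $(y,x,w)$. Iterated expectations give four functional equations:
$$E\big[v\,e^{i\zeta'x}\big]=\phi(\zeta)\,\widehat{\psi F}(\zeta),\qquad (v,\psi)=(1,1),\ (w,p),\ (y,g),\ (wy,pg). \tag{6}$$

**Assumption 1** *For some $c\in\mathbb R^d$, $x^*\in c+O$ almost surely. For some $\ell>0$ and $\alpha\in(0,\infty)^d$, $F$ has density $J_\alpha(x-c)f(x-c)$ on $c+[0,\ell]^d$, with $f(0)>0$. The functions $f(\cdot-c)$, $p$ and $g$ are infinitely differentiable on that cube.*

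None of $c$, $\ell$ and $\alpha$ needs to be known, and $F$ is unrestricted on the rest of $c+O$. Smooth positive densities on a rectangle or an orthant qualify, as do Dirichlet distributions. The regressors may be dependent.

**Assumption 2** *On each bounded subset of the support of $F$, the functions $p$ and $g$ are bounded and, for some $c_1>0$,*
$$\text{(i) } |p(x)-p(c)|\ge c_1|x-c|,\qquad\text{(ii) } |g(x)-g(c)|\ge c_1|x-c|.$$

This holds for binary $w$ if $p$ and $g$ have continuous positive partial derivatives on $c+O$. An example is a production function with $d$ mismeasured inputs, together with an excluded indicator whose probability rises with each input.

**Theorem 1** *Among structures satisfying Assumptions 1 and 2, the distribution of $(y,x,w)$ determines $F$, the distribution of $\Delta x$, and the functions $p$ and $g$ ($F$-almost everywhere). In particular, this holds for binary $w$ and every $d$.*

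### 3.2 Proof of identification

Consider two equivalent structures satisfying Assumption 1, and mark the second with tildes. In each, subtract the corner from $x^*$ and add it to $\Delta x$. Both corners are then at the origin, and (6) still holds, although the errors are no longer centered. Choose $Q$ so small that both structures are smooth on its closure, with $f$ and $\tilde f$ positive. Define
$$a=p-p(0),\qquad b=g-g(0),\qquad R_\psi=(\tilde\psi\tilde F)*F-\tilde F*(\psi F), \tag{7}$$
and define $\tilde a$ and $\tilde b$ in the same way from $\tilde p$ and $\tilde g$.

**Lemma 3** *$R_\psi=0$ for $\psi=p,g,pg$.*

**Proof.** By (6), $\phi\hat F=\tilde\phi\hat{\tilde F}$ and $\phi\,\widehat{\psi F}=\tilde\phi\,\widehat{\tilde\psi\tilde F}$. Hence $\phi\hat R_\psi=0$, and $\hat R_\psi$ vanishes near the origin. In each variable separately, the transform of a finite measure on $O$ is holomorphic in the upper half-plane and continuous on its closure. By Schwarz reflection, applied one variable at a time, such a transform cannot vanish on an open subset of $\mathbb R^d$ unless it is zero. ∎

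**Lemma 4** *Suppose that $\partial_jp(0)\ne0$ and $\partial_jg(0)\ne0$ for all $j$. Then the two structures have the same $p(0)$, $g(0)$, $\alpha$ and $\nabla a(0)$. Moreover, $R_\psi=0$ for $\psi=a,b,ab$.*

**Proof.** For $t\in(0,\infty)^d$, let $E_t\psi=\int\psi e^{-t'x}dF\big/\int e^{-t'x}dF$. Taking Laplace transforms in Lemma 3 gives $E_t\psi=\tilde E_t\tilde\psi$ for $\psi=p,g,pg$.

Replace $t$ by $st$ and let $s\to\infty$. The contributions from outside $Q$ are exponentially small. On $Q$, the rescaled vector $sx$ converges, with all its moments, to a vector of independent gamma variables with shapes $\alpha_j$ and rates $t_j$. Thus $E_{st}p\to p(0)$ and $E_{st}g\to g(0)$, so the corner values agree. By linearity, $R_a=R_b=R_{ab}=0$. Next,
$$sE_{st}a\to\sum_j\frac{\alpha_j\partial_ja(0)}{t_j},\qquad sE_{st}b\to\sum_j\frac{\alpha_j\partial_jb(0)}{t_j},$$
$$s^2\big(E_{st}[ab]-E_{st}a\,E_{st}b\big)\to\sum_j\frac{\alpha_j\partial_ja(0)\,\partial_jb(0)}{t_j^2}.$$
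Since $t$ is arbitrary, each numerator is the same in both structures. The first and third determine $\partial_jb(0)$. The second then determines $\alpha_j$, and the first determines $\partial_ja(0)$. ∎

Because the exponents agree, $\tilde F=F*\nu$ on $Q$ for a finite measure $\nu$. Heuristically, the second structure counts a part $\nu$ of the measurement error as signal, which should make $y$ and $w$ correlated given $\tilde x^*$. This is not a proof. The measure $\nu$ may be signed, and two increasing functions of several variables can be uncorrelated. The next lemma avoids any appeal to positivity. It allows nonzero residuals so that it can be used again in Section 4.

**Lemma 5** *Let $F$ and $\tilde F$ have densities $J_\alpha f$ and $J_\alpha\tilde f$ on $Q$, with $f(0)>0$. Let $a,\tilde a,b,\tilde b$ vanish at the origin, and let all six functions be in $C^{k+2}$. Put $\nu=\mu[\tilde f]*\mu[f]^{-1}$. Suppose that $R_\psi=F*F*\sigma_\psi$ on $Q$ for $\psi=a,b,ab$, and let $\varepsilon$ bound both $\|\sigma_\psi\|$ and $|\nabla\tilde a(0)-\nabla a(0)|$.*

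*(i) There are measures $L_h$ and $\rho$ such that, on $Q$,*
$$\tilde a\,b\,\nu+\int\delta_h*L_h\,\nu(dh)=\rho,\qquad\|\rho\|\le C\varepsilon, \tag{8}$$
$$|L_h|(\{|u|<s\})\le C|h|\big((|h|+\varepsilon)s+s^2\big)\quad\text{for all }s>0. \tag{9}$$

*(ii) If also $|\tilde a(x)||b(x)|\ge c_2|x|^2$ on $Q$ with $c_2>0$, then for every positive $r\ge\varepsilon$,*
$$\int|h|\,d|\nu|\le C\Big(\int_{|h|<r}|h|\,d|\nu|+\frac\varepsilon r\Big). \tag{10}$$

*The constants depend only on $\alpha$, $\ell$, $f$, $c_2$ and bounds on the $C^{k+2}$ norms of $a$, $\tilde a$ and $b$.*

**Proof.** All equalities are on $Q$. We have $\tilde F=F*\nu$. Cancelling $F$ in (7) by Lemma 2(ii) gives
$$\tilde\psi\tilde F=(\psi F)*\nu+F*\sigma_\psi. \tag{11}$$
Now consider the identity
$$\tilde ab\,\tilde F-\tilde a\,(\tilde b\tilde F)-b\,(\tilde a\tilde F)+(\tilde a\tilde b\tilde F)=0,$$
whose coefficients take $\tilde a$ from one structure and $b$ from the other. Substituting $\tilde F=F*\nu$ in the first term and (11) in the others yields
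$$\int\delta_h*(\psi_hF)\,\nu(dh)=\tilde a\,(F*\sigma_b)+b\,(F*\sigma_a)-F*\sigma_{ab}, \tag{12}$$
where
$$\psi_h(u)=\big(\tilde a(h+u)-a(u)\big)\big(b(h+u)-b(u)\big).$$
Here $\tilde a$ and $b$ are extended beyond $Q$ with comparable $C^{k+2}$ norms. The choice of extension does not affect (12) on $Q$.

By Lemma 2(iii), the left side of (12) equals $F*\int\delta_h*K[\psi_h]\,\nu(dh)$. The right side equals $F*\rho$, where
$$\rho=\int\delta_h*K[\tilde a(h+\cdot)]\,\sigma_b(dh)+\int\delta_h*K[b(h+\cdot)]\,\sigma_a(dh)-\sigma_{ab},$$
so $\|\rho\|\le C\varepsilon$. Cancel $F$, note that $\psi_h(0)=\tilde a(h)b(h)$, and set $L_h=K[\psi_h]-\psi_h(0)\delta_0$. This gives (8). Also, $\|\psi_h\|_{C^{k+1}}\le C|h|$ and
$$\nabla\psi_h(0)=\big(\nabla\tilde a(h)-\nabla a(0)\big)b(h)+\tilde a(h)\big(\nabla b(h)-\nabla b(0)\big)=O\big(|h|(|h|+\varepsilon)\big).$$
Hence (9) follows from (4).

For (ii), multiply (8) by $1(|x|\ge r)e^{-\lambda|x|}/|x|$ and take total variations. Since $|h+u|=|h|+|u|$ on $O$,
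$$c_2\int_{|x|\ge r}|x|e^{-\lambda|x|}d|\nu|\le\int e^{-\lambda|h|}I(h)\,d|\nu|(h)+\frac{C\varepsilon}r,\qquad I(h)=\int\frac{e^{-\lambda|u|}\,d|L_h|(u)}{\max(|h|+|u|,r)}.$$
The integrand of $I(h)$ is decreasing in $|u|$. Integration by parts, (9) and $r\ge\varepsilon$ therefore give
$$I(h)\le C|h|\int_0^\infty e^{-\lambda s}\frac{|h|+\varepsilon+2s}{\max(|h|+s,r)}\,ds\le\frac{3C|h|}\lambda.$$
Choose $\lambda$ so that $3C/\lambda\le c_2/2$. The part of the right side with $|h|\ge r$ can then be absorbed on the left. As $e^{-\lambda|x|}$ is bounded below on $Q$, this proves (10). ∎

**Proof of Theorem 1.** Assumption 2 implies that $\partial_jp(0)$ and $\partial_jg(0)$ are nonzero. By Lemma 4, Lemma 5 applies with $\varepsilon=0$. Letting $r\to0$ in (10) shows that $\nu=\omega\delta_0$ for a constant $\omega$.

For $\psi=1,a,b,ab$, define the measures $\eta_\psi=\tilde\psi\tilde F-\omega\psi F$ on all of $O$. They vanish on $Q$, by (11) and $\tilde F=F*\nu$. We next show that they vanish everywhere.

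Redefine $\tilde a$ as a fixed unit vector outside the support of $\tilde F$, and $b$ as 1 outside the support of $F$. This changes none of the measures. By Assumption 2, $|\tilde a|$ and $|b|$ are now bounded and bounded away from zero on compact subsets of $O\setminus\{0\}$. We have
$$F*\eta_\psi=(\psi F)*\eta_1,\qquad \tilde ab\,\eta_1=\tilde a\,\eta_b+b\,\eta_a-\eta_{ab}. \tag{13}$$
The first equality restates $R_\psi=0$. The second is verified by collecting the coefficients of $F$ and $\tilde F$.

Suppose that the four measures are not all zero, and let $r\ge\ell$ be the infimum of $|x|$ over the union of their supports. On $U=\{|x|<r+\ell\}$, the convolution $(\psi F)*\eta_1$ involves $\psi F$ only on $Q$. Parts (iii) and (ii) of Lemma 2 then give $\eta_\psi=K[\psi]*\eta_1$ on $U$.

Let $S=\{r\le|x|<r+s\}$ with $s\le\min(\ell,1)$. Since $a$, $b$ and $ab$ vanish at the origin, (4) gives $|\eta_\psi|(S)\le Cs|\eta_1|(S)$ for these three functions. The second equality in (13) now gives $|\eta_1|(S)\le Cs|\eta_1|(S)$, with $C$ independent of $s$. For small $s$, all four measures therefore vanish on $S$. This contradicts the definition of $r$.

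Thus $\tilde F=\omega F$, which forces $\omega=1$. It follows that $\tilde p=p$ and $\tilde g=g$ almost everywhere. By the reflection argument of Lemma 3, $\hat F$ is nonzero on a dense set, so (6) gives $\tilde\phi=\phi$. In the original coordinates, $\Delta x+c$ and $\Delta\tilde x+\tilde c$ have the same distribution. Taking means gives $c=\tilde c$. ∎

The proof uses Assumption 2(ii) only for the true structure. A competing regression function need not satisfy it. The condition $E[\Delta x]=0$ serves only to locate the corner.

### 3.3 The role of the assumptions

For analytic regressions, such as logit, probit and polynomial specifications, the signs of the partial derivatives do not matter.

**Theorem 2** *Let two equivalent structures satisfy Assumption 1, and suppose that $\partial_jp(c)\ne0$ and $\partial_jg(c)\ne0$ for all $j$. Then $g(c+\cdot)$ and $\tilde g(\tilde c+\cdot)$ have the same Taylor series at the origin. In particular, if $c$ is known, $g$ is identified among functions that are real analytic on $c+O$.*

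The proof is in the Appendix.

We next compare Assumption 2(i) with the usual rank condition. Let $w$ be a binary variable or the vector of indicators of a finitely valued instrument. Call the first stage an *index first stage* if $p(x)=A(\Pi x)$, where $\Pi$ is a matrix and $A$ is smooth and injective with injective derivative. The analogue of the rank condition would be that $\Pi h\ne0$ for all $h\ne0$. What matters here is only that
$$\Pi h\ne0\quad\text{for all }h\in O\setminus\{0\}. \tag{14}$$
A matrix with one row can satisfy (14) for any $d$.

**Theorem 3** *(i) For an index first stage, (14) implies Assumption 2(i). Conversely, suppose that (14) fails, that $F$ has a smooth positive density on $c+O$, and that $g$ is smooth with positive partial derivatives. Then, for some distribution of $\Delta x$, there is an equivalent structure with the same function $p$ and a different regression function that satisfies Assumptions 1 and 2(ii).*

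*(ii) For $d=1$ and binary $w$, there are two equivalent structures with different regression functions in which $x^*$ has a smooth positive density on $\mathbb R$, and $p$ and $g$ are smooth with positive derivatives.*

**Proof.** (i) Under (14), compactness gives $|\Pi h|\ge c_1|h|$ on $O$ for some $c_1>0$. The conditions on $A$ then give Assumption 2(i).

Now let $\Pi h=0$ with $h\in O\setminus\{0\}$, and let $\Delta x=\pm h/2$ with equal probabilities. The distribution of $w$ given $(x^*,\Delta x)$ depends only on $\Pi x^*=\Pi x$. Hence $E[y\mid x,w]=E[g(x^*)\mid x]=:\tilde g(x)$. The data thus satisfy (5) with $\tilde x^*=x$ and no measurement error.

Near its corner $c-h/2$, this structure is a translate of the original one with the density halved, so Assumption 1 holds. Elsewhere, $\tilde g(x)$ is an average of $g(x+h/2)$ and $g(x-h/2)$, and the weight on the first term is locally bounded below. This gives Assumption 2(ii). Finally, $\tilde g(x)=g(x+h/2)>g(x)$ for $x\in c+O$ near $c$.

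(ii) The construction resembles the lognormal example for the moment problem (Heyde (1963)). Let $N$ be the standard normal density. For a function $q$ that is holomorphic near the strip $|\operatorname{Im}x|\le2\pi$, define
$$Mq(x)=\frac{q(x)+\epsilon e^{-2\pi^2}\operatorname{Re}q(x+2\pi i)}{1+\epsilon e^{-2\pi^2}}.$$
For $0<\epsilon<1$, $MN$ is a symmetric density proportional to $N(x)(1+\epsilon\cos2\pi x)$. Let
$$g(x)=\frac13+\frac1{3(1+e^{-x/4})},\qquad\tilde g(x)=g(x)+\epsilon\,\frac{\operatorname{Re}\big[(g(x+2\pi i)-g(x))e^{-2\pi ix}\big]}{1+\epsilon\cos2\pi x}.$$
The correction term is nonzero at $x=1/4$. It and its derivative are $O(\epsilon e^{-|x|/4})$. For small $\epsilon$, therefore, $\tilde g$ takes values in $(0,1)$ and has a positive derivative.

Let $y$ be binary and $x^*=w+u$, with $u$ independent of $w$. In the first structure, $u$ has density $N$, $\Delta x$ has density $MN$, and the regression is $g$. In the second, the two densities are exchanged and the regression is $\tilde g$. In both, $p$ is the same logistic function.

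With $N_w=N(\cdot-w)$, direct calculation gives $M(gN_w)=\tilde g\,MN_w$ for $w=0,1$. A shift of contour gives $q*MN=Mq*N$ for $q=N_w$ and $q=gN_w$. Hence the two structures are equivalent. ∎

### 3.4 The additive first stage

Assumption 1 and the smoothness of $p$ describe an instrument that reweights the distribution near a fixed corner. Under the additive first stage of Schennach (2007), the instrument moves the support instead. One instrument can suffice in that case too, even if it is independent of all the regressors but one. Let $d\ge2$, and let $e_1$ be the first coordinate vector.

**Assumption 3** *Model (5) holds with a scalar instrument $z$ in place of $w$, and:*

*(i) $x^*=ze_1+u$, where $z$ has support $\mathbb R$ and is independent of $u$, and $\Delta x$ is distributed as $-\Delta x$;*

*(ii) the convex hull $P$ of the support of $u$ is a compact, strictly convex body with a unique supporting hyperplane at each boundary point;*

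*(iii) $g$ is continuous on $P+\mathbb Re_1$, and for any two distinct points $x,x'$ of that set, $g(x+ze_1)\ne g(x'+ze_1)$ for some $z$.*

Condition (iii) fails for linear $g$. It holds, for example, for $g(x)=x_1x_2$ when $d=2$ and $x_2>0$. No monotonicity is required, and $u$ need not have a density.

**Theorem 4** *Among structures satisfying Assumption 3, the distribution of $(y,x,z)$ determines $P$, and determines $g$ on $P+\mathbb Re_1$.*

The proof, in the Appendix, recovers $P$ from its chords in the direction of the instrument.

## 4 Nonparametric Estimation

### 4.1 Definition of the estimator

The proof of Theorem 1 starts from a single point of the support, which might suggest that $g$ can be learned only very slowly. We now show that a polynomial rate is attainable. We take the corner to be known and equal to zero, and estimate $g$ on $[0,1]^d$. The errors need not be centered.

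Fix an integer $m>2d$ and a constant $B\ge1$. Let $\Theta$ be the set of triples $(F,p,g)$ such that:

- $F$ is a probability measure on $O$, $|p|\le B$ and $\int|g|\,dF\le B$;
- on $[0,1]^d$, $F$ has a density $f\ge1/B$, and the $C^m$ norms of $f$, $p$ and $g$ are at most $B$;
- on $[0,1]^d$, $|p(x)-p(0)|\ge|x|/B$ and $|g(x)-g(0)|\ge|x|/B$.

Let $E_n$ denote a sample average. For $\tilde\theta=(\tilde F,\tilde p,\tilde g)\in\Theta$, define
$$D_n(\tilde\theta)^2=\sum_{(v,\tilde\psi)}\int\Big|E_n[ve^{i\zeta'x}]\,\hat{\tilde F}(\zeta)-E_n[e^{i\zeta'x}]\,\widehat{\tilde\psi\tilde F}(\zeta)\Big|^2\frac{d\zeta}{(1+|\zeta|)^{2d}}, \tag{15}$$
where the sum is over $(w,\tilde p)$, $(y,\tilde g)$ and $(wy,\tilde p\tilde g)$. The estimator $(F_n,p_n,g_n)$ is any element of $\Theta$ at which $D_n$ is within $n^{-1/2}$ of its infimum. It does not use the error distribution or any bound on its smoothness.

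### 4.2 Rate of convergence

**Assumption 4** *The observations are iid and satisfy (5), except that $\Delta x$ need not be centered. Moreover, $E[y^2]<\infty$, the true triple lies in $\Theta$, and $|\phi(\zeta)|\ge C^{-1}(1+|\zeta|)^{-\beta}$ for some $\beta\ge0$.*

The last condition is the usual ordinary smoothness condition of the deconvolution literature (Fan (1991)).

**Theorem 5** *Under Assumption 4,*
$$\sup_{x\in[0,1]^d}|g_n(x)-g(x)|=O_p(n^{-\gamma}),\qquad\gamma=\frac12\cdot\frac{m-2d}{m+\beta+3d/2}\cdot\frac m{m+2d}.$$

For every $d$ and $\beta$, $\gamma\to1/2$ as $m\to\infty$. We do not claim that $\gamma$ is optimal for finite $m$.

## 5 Conclusion

Under classical measurement error, counting instruments does not settle whether a nonlinear errors-in-variables model is identified. Given a regular corner and the weak monotonicity of Assumption 2, one binary instrument identifies a nonparametric regression on any number of regressors. Under the further conditions of Section 4, the regression can be estimated at a polynomial rate.

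We have not determined whether Assumption 2(ii) can be dropped for smooth regressions that are not analytic. The minimax rate, root n estimation of parametric specifications, and the numerical minimization of (15) also remain open.

## A Proofs

**Proof of Lemma 1.** First let $d=1$. Write $f(x)=f(0)+xf_1(x)$ with $f_1(x)=\int_0^1f'(vx)dv$, and choose an integer $N>\alpha$. Then
$$J_{N-\alpha}*(J_\alpha xf_1)=x^Nf_2,\qquad f_2(x)=\int_0^1\frac{(1-v)^{N-\alpha-1}v^\alpha f_1(vx)}{\Gamma(\alpha)\Gamma(N-\alpha)}\,dv.$$
Put $Tf=(x^Nf_2)^{(N)}$. Taylor's formula gives $J_N*Tf=x^Nf_2$. Convolution with any $J_\beta$ is injective on $Q$, since one can convolve further to reach an integer index and then differentiate. Hence $J_\alpha*Tf=J_\alpha xf_1$, and $\mu[f]=f(0)\delta_0+Tf\,dx$ is the unique solution. The operator $T$ loses at most $N+1$ derivatives. If $\alpha=1$, then $Tf=f'$.

For general $d$, apply this construction in each variable in turn. The result is a sum of $2^d$ measures, one on each coordinate face, whose densities are bounded by $C\|f\|_{C^k}$ for a suitable $k$. If $\alpha=(1,\dots,1)$, the densities are mixed partial derivatives of order at most $d$. This proves (3) for $s=1$. Because $J_\alpha$ is homogeneous, $\mu[f(s\,\cdot)]$ is the image under $x\mapsto x/s$ of the restriction of $\mu[f]$ to $sQ$. This proves (3) in general. ∎

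**Proof of Lemma 2.** (i) By (3), $\mu[f]-f(0)\delta_0=\mu[f-f(0)]$ has no mass at the origin. Its weighted norm is therefore less than $f(0)$ for large $\lambda$, and the Neumann series converges.

(ii) Choose an integer vector $N>\alpha$ and convolve $F*\sigma$ with $J_{N-\alpha}*\mu[f]^{-1}$. The result vanishes on $U$, because $x\in U$ and $0\le x'\le x$ imply $x'\in U$. On $U$, a convolution with $\sigma$ depends on the other factor only through its restriction to $Q$, where $J_{N-\alpha}*\mu[f]^{-1}*F=J_N$. Hence $J_N*\sigma=0$ on the open set $U\cup(\mathbb R^d\setminus O)$. Applying $\partial^N$ gives $\sigma=0$ there.

(iii) The equality $\psi F=F*K[\psi]$ follows from $F=J_\alpha*\mu[f]$. Let $\chi=(\psi-\psi(0))f$. Then $K[\psi]-\psi(0)\delta_0=\mu[\chi]*\mu[f]^{-1}$, and
$$\|\chi(s\,\cdot)\|_{C^k}\le C\big(s|\nabla\psi(0)|+s^2\|\psi\|_{C^{k+1}}\big).$$
Apply (3) with $s=\min(r/\ell,1)$. ∎

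**Proof of Theorem 2.** Lemma 4 and Lemma 5(i) apply with $\varepsilon=0$. Put $\omega=\tilde f(0)/f(0)$, $q=\tilde f-\omega f$ and $\nu_1=\nu-\omega\delta_0=\mu[q]*\mu[f]^{-1}$. Let $S_r=\{|x|<r\}$. By (8) and (9),
$$|\tilde ab\,\nu_1|(S_r)\le Cr^3|\nu_1|(S_r). \tag{16}$$

Suppose that the Taylor series of $q$ has a lowest nonzero homogeneous term $H$, of degree $N\ge1$. For a monomial $x^\beta$, the measure $\mu[x^\beta]$ is a positive multiple of $J_\beta$. Thus $\mu[H]$ is a nonzero sum of polynomial densities on faces of positive dimension, and its mass on $S_r$ is proportional to $r^N$.

By (3), $|\mu[q-H]|(S_r)=O(r^{N+1})$. Also, $\mu[f]^{-1}-\delta_0/f(0)=-\mu[f-f(0)]*\mu[f]^{-1}/f(0)$ has mass $O(r)$ on $S_r$. Hence $\nu_1-\mu[H]/f(0)$ has mass $O(r^{N+1})$ on $S_r$.

Furthermore, $\tilde ab=(\nabla a(0)x)(\nabla b(0)x)+O(|x|^3)$. The leading term is nonzero almost everywhere on each face of positive dimension, because all the partial derivatives are nonzero. The left side of (16) is therefore of exact order $r^{N+2}$, while the right side is $O(r^{N+3})$. This is a contradiction.

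So $q$ vanishes to infinite order, and by (3) so does $|\nu_1|(S_r)$. By (11), $J_\alpha(\tilde b\tilde f-\omega bf)=(bF)*\nu_1$. The smooth function $\tilde b\tilde f-\omega bf=(\tilde b-b)\tilde f+bq$ thus vanishes to infinite order, and so does $\tilde b-b$. ∎

**Proof of Theorem 4.** Let $G$ be the distribution of $u$, and let $g_z=g(ze_1+\cdot)$. Then
$$E[e^{i\zeta'(x-ze_1)}\mid z]=\phi\hat G,\qquad E[ye^{i\zeta'(x-ze_1)}\mid z]=\phi\,\widehat{g_zG}.$$
Take two equivalent structures. The transforms of compactly supported measures are entire. Cross-multiplying as in Lemma 3 therefore shows that $\int g_ze^{t'u}dG\big/\int e^{t'u}dG$ is the same in both for all $t\in\mathbb R^d$ and, by continuity, for all $z$.

For $n\ne0$, let $\pi(n)$ be the unique maximizer of $n'u$ over $P$. Setting $t=sn$ and letting $s\to\infty$ gives
$$g(ze_1+\pi(n))=\tilde g(ze_1+\tilde\pi(n))\quad\text{for all }z\text{ and }n. \tag{17}$$
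By Assumption 3(iii), it follows that
$$\pi(n)-\pi(\bar n)=le_1\quad\Longrightarrow\quad\tilde\pi(n)-\tilde\pi(\bar n)=le_1. \tag{18}$$

Write $P=\{(u_1,v):v\in V,\ T_-(v)\le u_1\le T_+(v)\}$. The chord length $L=T_+-T_-$ is strictly concave. At points of $P$ over $\partial V$, the unique supporting hyperplane is parallel to $e_1$. Consequently, $\pi(n)$ lies over the interior of $V$ whenever $n_1\ne0$. For the same reason, $T_+$ has no supergradient on $\partial V$, and by the sum rule neither does $L$.

For $v$ in the interior of $V$, apply (18) with $n=(1,-\nabla T_+(v))$ and $\bar n=(-1,\nabla T_-(v))$. This yields an interior point $\tilde v$ of $\tilde V$ such that
$$\nabla\tilde T_\pm(\tilde v)=\nabla T_\pm(v),\qquad\tilde L(\tilde v)=L(v). \tag{19}$$

For $\xi\in\mathbb R^{d-1}$, let $H(\xi)=\max_{v\in V}(L(v)-\xi'v)$. The maximizer $v(\xi)$ is unique and interior, and solves $\nabla L(v)=\xi$. Thus $H$ is differentiable, with $\nabla H=-v(\xi)$ and $H-\xi'\nabla H=L(v(\xi))$. By (19), the point that corresponds to $v(\xi)$ is $\tilde v(\xi)$, and $W=H-\tilde H$ satisfies $W=\xi'\nabla W$. So $W$ is positively homogeneous of degree one. Being differentiable at the origin, it is linear.

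Hence $\tilde v-v$ is constant. By (19), so is $\tilde T_\pm(\tilde v)-T_\pm(v)$, with the same constant for both signs. Thus $\tilde P=P+\kappa$ for some vector $\kappa$, and (17) gives $\tilde g(\cdot+\kappa)=g$.

Finally, the symmetry of both errors gives $\hat G(\zeta)\hat{\tilde G}(-\zeta)=\hat G(-\zeta)\hat{\tilde G}(\zeta)$ near zero, and hence everywhere. The difference of independent draws from $G$ and $\tilde G$ is therefore symmetric. The convex hull of its support is $P-P-\kappa$, so $\kappa=0$. ∎

**Proof of Theorem 5.** Denote the estimator by tildes, take $Q=[0,1)^d$, and define $R_\psi$ by (7).

*Step 1: a weak bound on the residuals.* Let $D$ be the criterion (15) with expectations in place of averages, and let
$$Z_n^2=\sum_{v=1,w,y,wy}\int\big|(E_n-E)[ve^{i\zeta'x}]\big|^2(1+|\zeta|)^{-2d}d\zeta.$$
Then $E[Z_n^2]\le C/n$ and $\sup_\Theta|D_n-D|\le CZ_n$. Since $D$ vanishes at the true triple, its value at the estimator is at most $C\varepsilon_0$, where $\varepsilon_0=Z_n+n^{-1/2}$. By (6), the expression inside the modulus in $D$ is $-\phi\hat R_\psi$. Hence, for $\psi=p,g,pg$, the Sobolev norm satisfies
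$$\|R_\psi\|_{H^{-(\beta+d)}}\le C\varepsilon_0.$$
The remaining steps are deterministic and hold when $\varepsilon_0$ is small enough.

*Step 2: a strong bound on the residuals.* On the cube, $R_\psi$ has density
$$R_\psi(x)=x_1\cdots x_d\int_{[0,1]^d}\big(\tilde\psi(v\circ x)-\psi(x-v\circ x)\big)\tilde f(v\circ x)f(x-v\circ x)\,dv, \tag{20}$$
where $\circ$ is the coordinatewise product. Its $C^m$ norm is bounded uniformly over $\Theta$.

Take a smooth kernel that is compactly supported in $(0,1)^d$, integrates to one and has vanishing moments of orders $1$ to $m$. At a point $x$ of the cube, scale the kernel by $t\le1/2$ and reflect it coordinatewise so that its support lies inside the cube. For a multi-index $j$ with $|j|\le2d$, smoothing $\partial^jR_\psi$ with this kernel changes its value at $x$ by $O(t^{m-|j|})$. By integration by parts and Parseval's identity, the smoothed value is $O(\varepsilon_0t^{-|j|-\beta-3d/2})$. Choosing $t=\varepsilon_0^{1/(m+\beta+3d/2)}$ gives
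$$\|R_\psi\|_{C^{2d}}\le C\varepsilon_1,\qquad\varepsilon_1=\varepsilon_0^{(m-2d)/(m+\beta+3d/2)}. \tag{21}$$

*Step 3: the hypotheses of Lemma 5.* Write $\partial=\partial_1\cdots\partial_d$. By (20),
$$\partial R_\psi(0)=(\tilde\psi-\psi)(0)\,\tilde f(0)f(0),$$
$$\partial_j\partial R_\psi(0)=\partial_j(\tilde\psi-\psi)(0)\,\tilde f(0)f(0)+O\big(|(\tilde\psi-\psi)(0)|\big).$$
The values and gradients of $\tilde p-p$ and $\tilde g-g$ at the origin are therefore $O(\varepsilon_1)$. It follows that (21) also holds for $\psi=a,b,ab$.

Let $\mathbf 1=(1,\dots,1)$. Because $R_\psi$ vanishes on the coordinate faces, $R_\psi=J_{\mathbf 1}*J_{\mathbf 1}*\mu[\partial R_\psi]$. Hence $R_\psi=F*F*\sigma_\psi$ on $Q$, where
$$\sigma_\psi=\mu[f]^{-1}*\mu[f]^{-1}*\mu[\partial R_\psi],\qquad\|\sigma_\psi\|\le C\varepsilon_1.$$
Since $m\ge d+2$, Lemma 5 applies with $\varepsilon=C\varepsilon_1$, and its constants do not depend on the estimator.

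*Step 4: conclusion.* Define $\omega$, $q$ and $\nu_1$ as in the proof of Theorem 2, and let $X=\|\nu_1\|$. Since $q=f*\nu_1$ on $Q$, we have $\sup|q|\le CX$. Interpolation between $C^0$ and $C^m$ gives $\|q\|_{C^d}\le CX^{1-d/m}$. As $q(0)=0$, (3) gives $|\nu_1|(S_r)\le CrX^{1-d/m}$. By (10), for $\varepsilon\le r\le1$,
$$X\le|\nu_1|(S_r)+\frac1r\int|h|\,d|\nu|\le C\big(rX^{1-d/m}+\varepsilon r^{-2}\big).$$
Thus $X\le C\max(r^{m/d},\varepsilon r^{-2})$. Taking $r=\varepsilon^{d/(m+2d)}$ gives $X\le C\varepsilon^{m/(m+2d)}$.

By (11),
$$(\tilde b-b)\tilde f=(bf)*\nu_1+f*\sigma_b-bq.$$
Since $\tilde f\ge1/B$ and $|\tilde g(0)-g(0)|\le C\varepsilon$, we obtain $\sup|\tilde g-g|\le C\varepsilon^{m/(m+2d)}\le C\varepsilon_0^{2\gamma}$. The result follows from $\varepsilon_0=O_p(n^{-1/2})$. ∎
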